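\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{caption}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\Pid}{\widetilde{\mathbb P}}
\newcommand{\ind}{\mathbf 1}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\setlist[enumerate]{leftmargin=*,itemsep=3pt,topsep=3pt}
\setlist[itemize]{leftmargin=*,itemsep=3pt,topsep=3pt}
\title{Hidden Eligibility and the Cost of Learning from Adoption}
\author{Claude}
\date{Autonomous unpublished manuscript}
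\begin{document}
\maketitle

\begin{abstract}
Users who imitate their predecessors may settle on the wrong decision. We ask how much an initially uninformed government must spend on adoption rebates to reduce the probability of this outcome to $\varepsilon$. Users have symmetric binary signals and a common cost, and every decision is public. The government commits to private offers and public reports that may respond to past decisions, and it cannot tax. If offers are disclosed, no budget achieves a small error. If they can be hidden, the least expected expenditure is asymptotic to an explicit constant times $\log(1/\varepsilon)$. The constant is approached by temporary pilots that combine two programmes. One pays full rebates almost only when the technology is bad. The other offers a partial rebate to a small share of users. Partial certification moves the pilot between them. A government that can offer only a full rebate or nothing must spend strictly more.
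\end{abstract}

\section{Introduction}\label{sec:introduction}

A town whose first households reject a new technology may never find out whether they were right. Their successors set their own information aside, and so add nothing to what is known. A government can pay for further trials. An open subsidy is of no use, however, against the opposite mistake. Once a few favourable decisions have started a herd on a bad technology, everyone adopts with or without support.

\citet{LZ} show how hidden eligibility for a rebate weakens the inference drawn from an adoption. In a long sequence of users, concealment has a further consequence. The administrator knows who was eligible and can therefore read the adoption record better than the public can. It starts with no information and acquires an advantage through its own payments. This raises a fiscal question. What is the least expected expenditure that makes eventual decisions correct with probability $1-\varepsilon$, and which rebates, coverages, and reports achieve it?

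We keep the payoffs and symmetric binary signals of their model and let users arrive without end. All decisions are public. The government commits to a rule for making private rebate offers and issuing public reports. The rule may respond to past decisions, but the government never observes a signal or a payoff, and it can pay only for adoption. Each user understands the rule and draws inferences from her own offer.

If every offer is published, the error is bounded away from zero at any budget. With hidden offers, our main result determines the least expenditure to first order as $\varepsilon$ tends to zero. It equals an explicit constant times $\log(1/\varepsilon)$. The lower bound allows arbitrary rebate amounts, private messages, and dependence on the government's records. Two positive rebate amounts suffice to approach it.

Expenditure is needed because users stop acting on their signals when the public learns too much. While evidence accumulates, adoption must proceed at nearly the same rate in the two states. A \emph{broad} programme achieves this by paying the full cost of extra adoptions when the technology is bad. A \emph{narrow} programme operates when the public is just pessimistic enough to decline. It offers a partial rebate to a few users, who then follow their signals. The broad programme gathers evidence faster in the good state and the narrow programme in the bad state.

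The pilot that approaches the bound uses both. An initial report selects one of them. When the evidence suffices in one state, the government may close some of the pilots in that state and leave the others unidentified. This partial certificate moves the public belief to the level at which the other programme operates. A pilot that starts broad always finishes narrow. One that starts narrow switches to the broad programme if signal accuracy exceeds $(\sqrt5-1)/2$.

The result concerns money spent for a given level of accuracy. It places no value on speed, and it relies on commitment and on a known signal distribution. Section \ref{sec:limits} returns to these restrictions.

\subsection{Related literature}

Our starting point is \citet{LZ}, from whom we take the three instruments and the idea of certifying only some cases so that the remainder stay at a decision threshold. They maximise welfare with one early and one late user. Eligibility and reports are drawn without reference to adoption, and only a rebate that induces adoption after both signals is useful. Here the government responds to a growing record and minimises the cost of an accuracy target. A rebate that leaves its recipient responsive to her signal then has a role as well.

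Wrong herds are due to \citet{Ban} and \citet{BHW}, and \citet{SS} trace them to bounded private information. \citet{BDRT} use time-varying subsidies to make agents reveal their signals and escape a pessimistic cascade. \citet{BHJ} obtain efficient learning at arbitrarily small expenditure by subsidising rare contrarian actions. Their scheme relies on very strong private signals and may reward either action. Our signals are bounded and only adoption can be rewarded. Expenditure must then diverge as the error vanishes, and we find its exact rate.

Other work treats unidentified agents as exogenous. \citet{PRSS} find the best learning rate when agents independently become revealers, who follow their signals without needing an incentive. \citet{LSB} study independent errors in recorded actions, and \citet{PB} study independently arriving fake adopters. All our users are Bayesian, and the government must make their behaviour optimal. \citet{Sgr}, \citet{KMP}, and \citet{CH} encourage experimentation by controlling what later agents see. Our government cannot remove any decision from view. We are not aware of an earlier characterisation of the cost of learning under this restriction.

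Several tools are borrowed. Reports split beliefs as in \citet{KG}, and the amount of evidence required is that of the sequential test of \citet{Wald}. The start of the pilot uses the output theorem for queues of \citet{Burke}, in the discrete form of \citet{HB}, and an independence property of geometric variables studied by \citet{Fer}. We prove the versions that we need.

Section \ref{sec:model} sets out the model and treats full disclosure. Section \ref{sec:programmes} describes the two programmes and the incentive constraints. Section \ref{sec:cost} states the main result, and Section \ref{sec:start} explains how an uninformed government gets started. Sections \ref{sec:limits} and \ref{sec:conclusion} discuss the limits and conclude. The longer proofs are in the appendices.

\section{Environment and behaviour}\label{sec:model}

\subsection{Users, offers, and reports}

Users $t=1,2,\ldots$ choose $a_t\in\{0,1\}$ in turn. Adopting yields $\theta-c$ and declining yields zero. The good state $\theta=1$ and the bad state $\theta=0$ are equally likely. We write $\Prb_\theta$ and $\E_\theta$ for probability and expectation in state $\theta$. Each user has a private signal, high or low, and signals are independent given the state. A signal is high with probability $q_1=q$ in the good state and $q_0=1-q$ in the bad state. Throughout,
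\begin{equation}
 \frac12<c<q<1,\qquad \delta=\frac{1-q}{q}.\label{eq:primitives}
\end{equation}

Before user $t$ moves, the government issues a public report and makes her a private \emph{offer}. An offer consists of a rebate $s_t\geq0$, payable on adoption, and possibly a private message. Finitely many reports and offers are possible at each date. Both may depend on the government's \emph{record}, which contains past actions, past offers and reports, and its own state-independent random draws. The government commits publicly to this rule. A user is eligible if $s_t>0$, and coverage is the probability of eligibility. We call $s_t=c$ the full rebate.

The public history $h_t$ contains earlier actions and all reports up to date $t$. User $t$ observes $h_t$, her offer, and her signal. She adopts if and only if her posterior is at least $c-s_t$. A policy thus determines behaviour at all positive-probability histories, by induction on $t$.

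\begin{definition}\label{def:cost}
The \emph{error} of a policy is $\limsup_{t}\Prb(a_t\neq\theta)$, and its \emph{expenditure} is $\E\sum_ts_ta_t$. The cost of learning $X^*(\varepsilon)$ is the infimum of expenditure over policies with error at most $\varepsilon$.
\end{definition}

\subsection{Beliefs and evidence}

We measure beliefs relative to the adoption threshold. The \emph{odds} of an observation $F$ and the associated posterior are
\begin{equation}
 \Lambda(F)=\frac{(1-c)\Prb_1(F)}{c\,\Prb_0(F)},\qquad
 p(\Lambda)=\frac{c\Lambda}{c\Lambda+1-c}.\label{eq:odds}
\end{equation}
An unsubsidised user adopts when her odds are at least one. A high signal divides the odds by $\delta$ and a low signal multiplies them by $\delta$. Public odds are $\Lambda_t=\Lambda(h_t)$, and prior odds are $\Lambda_0=(1-c)/c\in(\delta,1)$.

Given the public history and her offer, a user adopts after both signals, declines after both, or follows her signal. In the last case we call her \emph{informative}. Let $I_t$ count the informative users up to date $t$, and let $Z_t$ be their adoptions minus their refusals. The government can compute both. Its own choices follow the same rule in the two states, so only informative actions contribute to the likelihood ratio. On its record up to and including $a_t$,
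\begin{equation}
 \frac{d\Prb_1}{d\Prb_0}=\delta^{-Z_t}.\label{eq:record}
\end{equation}
For a target error $\varepsilon$, put
\begin{equation}
 L=\log(1/\varepsilon),\qquad z=\frac{L}{\log(1/\delta)},\qquad n=\frac{z}{2q-1}.\label{eq:n}
\end{equation}
The record is sufficiently conclusive when $|Z_t|$ reaches $z$. This takes about $n$ informative users in either state.

\subsection{Full disclosure}

\begin{proposition}\label{prop:open}
If each offer is published before the next user moves, every policy has error at least $\delta^2/2$.
\end{proposition}

\begin{proof}
The public can now compute $Z_{t-1}$. By \eqref{eq:record}, user $t$ has odds $\Lambda_0\delta^{-Z_{t-1}}$ before her signal, whatever her offer. If $Z_{t-1}=2$, her odds after a low signal are $\Lambda_0/\delta>1$, so she is not informative. Hence $Z_t\leq2$ at all dates, and $\Prb_0(a_t=1)\geq\delta^2\Prb_1(a_t=1)$. It follows that $\Prb_0(a_t=1)+\Prb_1(a_t=0)\geq\delta^2$.
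\end{proof}

\section{Concealing evidence with rebates}\label{sec:programmes}

\subsection{Payments and incentives}

Fix a positive-probability public history $h$ with odds $\Lambda$. Conditional on $h$ and $\theta$, let $f_\theta$, $i_\theta$, and $d_\theta$ be the probabilities that the user adopts after both signals, is informative, and declines after both. The probabilities of adoption and refusal are
\[
 \alpha_\theta=f_\theta+q_\theta i_\theta,\qquad
 \beta_\theta=d_\theta+(1-q_\theta)i_\theta=1-\alpha_\theta.
\]
Define the normalised payment at $h$ by
\begin{equation}
 x=\frac{\Prb_0(h)\E_0[sa\mid h]+\Prb_1(h)\E_1[sa\mid h]}{c(1-\delta)\Prb_0(h)},
 \quad\text{so that}\quad
 \E\sum_ts_ta_t=\frac{c(1-\delta)}2\,\E_0\sum_tx_t.\label{eq:x}
\end{equation}
Thus $x$ includes the payments in both states, expressed per unit of bad-state probability.

\begin{lemma}\label{lem:obedience}
Under every policy, at every positive-probability public history,
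\begin{align}
 (1-\delta)x&\geq\alpha_0-\Lambda\alpha_1,\label{eq:ob1}\\
 (1-\delta)x&\geq\alpha_0-\delta\beta_0+\Lambda(\beta_1-\delta\alpha_1),\label{eq:ob2}\\
 \Lambda\beta_1&\leq\beta_0,\qquad \Lambda d_1\leq\delta d_0.\label{eq:ob3}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $h$, an offer with rebate $s$, and a signal occur jointly with probabilities $m_0,m_1$ in the two states. Adoption requires $s(m_0+m_1)\geq cm_0-(1-c)m_1$, and refusal requires $(1-c)m_1\leq cm_0$. Summing gives \eqref{eq:ob1} and the first part of \eqref{eq:ob3}. The second part follows by summing the refusal condition over high signals at offers that are always declined.

Now let $m_0,m_1$ be the probabilities of $h$ and an offer that is always accepted. Adoption after a low signal gives
\[
 s(m_0+m_1)\geq s(m_0+\delta m_1)\geq cm_0-(1-c)\delta m_1.
\]
Summing yields $(1-\delta)x\geq f_0-\delta\Lambda f_1$. Add $0\geq\Lambda d_1-\delta d_0$ and use the identities $\alpha_0-\delta\beta_0=f_0-\delta d_0$ and $\beta_1-\delta\alpha_1=d_1-\delta f_1$. This proves \eqref{eq:ob2}.
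\end{proof}

\subsection{A broad and a narrow programme}

Suppose for the moment that the government can condition coverage on the state. Section \ref{sec:start} explains why this is almost true for most of a long pilot. Table \ref{tab:programmes} gives two ways to collect evidence while keeping the adoption probability, and hence the public belief, independent of the state.

\begin{center}\begin{minipage}{\textwidth}\captionof{table}{Two programmes that leave the public belief unchanged}\label{tab:programmes}
\small
\begin{tabularx}{\textwidth}{@{}Yll@{}}
\toprule
 & Broad & Narrow\\
\midrule
Public odds & Just below $1$ & Just below $\delta$\\
Rebate & $c$ & Just above $c-p(\delta)$\\
Eligible user & Adopts & Follows her signal\\
Ineligible user & Follows her signal & Declines\\
Coverage in the good state & $0$ & $\delta r$\\
Coverage in the bad state & $1-\delta$ & $r$, small\\
Adoption probability in either state & $q$ & $(1-q)r$\\
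Relative speed of learning, $i_0/i_1$ & $\delta$ & $1/\delta$\\
Limiting unit cost, $x/i_1$ & $1$ & $q$\\
\bottomrule
\end{tabularx}
\end{minipage}\end{center}

In the broad programme, being ineligible is good news. It exactly offsets a low signal, leaving the user at the public odds, where she declines. In the narrow programme, being eligible is bad news that exactly offsets a high signal. The rebate covers the remaining gap between the public posterior and $c$. Its unit cost follows from
\begin{equation}
 \{c-p(\delta)\}\Big(1+\frac{c\delta}{1-c}\Big)=c(1-\delta).\label{eq:narrowcost}
\end{equation}

Partial certification connects the two programmes. At odds $1$, closing a share $1-\delta$ of the good pilots leaves the continuing ones at odds $\delta$. At odds $\delta$, closing the same share of the bad pilots restores odds $1$.

\section{The cost of learning}\label{sec:cost}

\subsection{The main result}

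Define
\begin{equation}
\begin{gathered}
 \omega=\frac{\Lambda_0-\delta}{1-\delta}=\frac{q-c}{c(2q-1)}\in(0,1),\\
 K_B=1+(1-\delta)(1-q),\qquad K_N=1-q+(1-\delta)\min\{q,\delta\}.
\end{gathered}\label{eq:constants}
\end{equation}

\begin{theorem}\label{thm:main}
For fixed $q$ and $c$ satisfying \eqref{eq:primitives},
\begin{equation}
 \lim_{\varepsilon\downarrow0}\frac{X^*(\varepsilon)}{\log(1/\varepsilon)}
 =\frac{c\,\{\omega K_B+(1-\omega)K_N\}}{2q\log(1/\delta)}.\label{eq:main}
\end{equation}
The limit is the same if the government is restricted to pilots that end almost surely, send no private messages, and use at most two positive rebate amounts.
\end{theorem}

Appendix \ref{app:lower} proves the lower bound and Appendix \ref{app:upper} the upper bound. To read the formula, say that a run of a programme has \emph{size} $b$ if it produces about $bn$ informative users in the good state. An initial report splits the prior odds into $1$ and $\delta$. In the bad state these have probabilities $\omega$ and $1-\omega$. The pilot then follows Table \ref{tab:routes}.

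\begin{center}\begin{minipage}{\textwidth}\captionof{table}{The pilot after the initial report}\label{tab:routes}
\small
\begin{tabularx}{\textwidth}{@{}llYll@{}}
\toprule
Odds and case & First run, size & Certificate & Second run, size & Cost\\
\midrule
$1$ & Broad, $1$ & Close a share $1-\delta$ of good pilots & Narrow, $\delta(1-\delta)$ & $K_B$\\
$\delta$, with $q>\delta$ & Narrow, $\delta$ & Close a share $1-\delta$ of bad pilots & Broad, $1-\delta$ & $K_N$\\
$\delta$, with $q\leq\delta$ & Narrow, $\delta$ & None & Narrow, $1-\delta$ & $K_N$\\
\bottomrule
\end{tabularx}
\end{minipage}\end{center}

On each route, the first run collects $n$ signals in one state and $\delta n$ in the other. The second run collects the remainder. Multiplying the average of the last column by $c(1-\delta)n/2$, as in \eqref{eq:x}, gives \eqref{eq:main}.

Some pilots continue although their own evidence is already conclusive. They keep the public belief at a level where the others can finish cheaply. After a narrow start, the government can complete the good pilots at unit cost $q$ without a certificate. Alternatively, it can retain only a share $\delta$ of the bad pilots and pay unit cost one. The second choice is cheaper exactly when $\delta<q$, that is, when $q>(\sqrt5-1)/2$.

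The lower bound rests on three observations. Public odds are a martingale in the bad state, so adoption probabilities must nearly agree across states during almost all of the evidence gathering. When they agree, \eqref{eq:ob1} and \eqref{eq:ob2} show that the unit cost is at least $q$ at odds below $\delta$ and at least one above $\delta$. Finally, the cheaper region cannot be reached for certain. Every good pilot needs evidence, which by \eqref{eq:ob3} is gathered at odds of at most about one. A bad-state probability of about $\omega$ or more must therefore remain in the expensive region.

\subsection{A programme with only full rebates}

\begin{proposition}\label{prop:full}
Suppose that the only offers are a full rebate and no rebate, without private messages. As $\varepsilon\downarrow0$, the least expenditure is asymptotic to
\[
 \frac{c\,\log(1/\varepsilon)}{2(1-q)\log(1/\delta)}.
\]
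Its coefficient is strictly larger than that in \eqref{eq:main}.
\end{proposition}

The proof is in Appendix \ref{app:full}. Such a government does best, to first order, by running the broad programme until the slow evidence in the bad state is complete. For $q=2/3$ and $c=3/5$, this costs asymptotically $0.9\log_2(1/\varepsilon)$, whereas the unrestricted cost is $0.35\log_2(1/\varepsilon)$. Under full disclosure the error cannot fall below $1/8$.

\section{Implementation by an uninformed government}\label{sec:start}

The programmes condition on a state that the government does not know. A short initial sample gives it an estimate that is good enough to set coverage, although far too weak to meet the error target. The difficulty is to conceal this first sample, and to recover when the estimate becomes unreliable, with a failure probability of order $\varepsilon$. Two lemmas provide the means. Both describe what happens when ineligible users follow their signals and eligible users receive the full rebate. Appendix \ref{app:upper} verifies the incentives.

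\subsection{A hidden counter}

A random variable $Q$ is \emph{geometric with ratio} $v$ if $\Prb(Q\geq j)=v^j$ for $j=0,1,\ldots$. Fix $\rho\in(0,1-q)$. Under the \emph{counter rule}, the government keeps a private counter and at each date first adds one to it with probability $\rho$. The user is eligible if the counter is then zero, and ineligible otherwise. Each refusal subtracts one.

\begin{lemma}\label{lem:queue}
Suppose that, given the state and the public history, the counter is geometric with ratio
\[
 v_\theta=\frac{\rho\,q_\theta}{(1-\rho)(1-q_\theta)}.
\]
Then the next user declines with probability $\rho$ in both states, and the counter has the same conditional distribution after either action.
\end{lemma}

\begin{proof}
Let $w_j=(1-v_\theta)v_\theta^j$. A refusal that leaves the counter at $j$ has probability $(1-q_\theta)\{\rho w_j+(1-\rho)w_{j+1}\}=\rho w_j$. An adoption that leaves it at $j\geq1$ has probability $q_\theta\{\rho w_{j-1}+(1-\rho)w_j\}=(1-\rho)w_j$. An adoption that leaves it at zero has probability $(1-\rho)w_0$.
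\end{proof}

This is Burke's theorem, with refusals as departures from a queue. The rule conceals evidence for any length of time, but at a high cost. It also needs an initial counter whose distribution depends on the state.

\subsection{A random opening}

The first refusal supplies two such counters. Fix an integer $k\geq1$ and numbers $\xi\in(0,1)$ and $\gamma\in(q,1)$. Draw independent geometric variables $W$ and $M$ with ratios $\xi$ and $\gamma$. Make the first $k+M-\min\{W,k\}$ users eligible and their successors ineligible, until the first refusal occurs at date $\tau$. Define $\rho$ by $\rho/(1-\rho)=\xi^2q(1-q)/2$, so that $v_\theta=(\xi q_\theta)^2/2$.

\begin{lemma}\label{lem:opening}
For every $t\geq1$,
\begin{equation}
 \delta\leq\frac{\Prb_1(\tau=t)}{\Prb_0(\tau=t)}\leq\delta\,\frac{\gamma-1+q}{\gamma-q}.\label{eq:opening}
\end{equation}
At date $\tau$ the government can generate counters $Q,Q'$ with the following property. In each state, the law of $(\tau,Q,Q')$ is within $2\xi^k$ in total variation of the law under which the three variables are independent, $\tau$ keeps its distribution, and both counters are geometric with ratio $v_\theta$.
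\end{lemma}

\begin{proof}
Let $J$ count the ineligible adopters before $\tau$. It is geometric with ratio $q_\theta$ and independent of $(M,W)$, and $\tau=k+M-\min\{W,k\}+J+1$. The likelihood ratio of $M+J=j$ is
\[
 \delta\,\frac{\sum_{l\leq j}(q/\gamma)^l}{\sum_{l\leq j}((1-q)/\gamma)^l},
\]
which lies between the bounds in \eqref{eq:opening}. Adding an independent term whose law is the same in both states preserves them.

The probability that $\min\{W,J\}=j$ and $J-W=l$ is $(\xi q_\theta)^j$ times a function of $l$. Hence $V=\lfloor\min\{W,J\}/2\rfloor$ is geometric with ratio $2v_\theta$ and independent of $k+M-W+J+1$. The latter equals $\tau$ unless $W>k$, which has probability at most $\xi^k$. So the law of $(\tau,V)$ is within $2\xi^k$ of the product of its marginals.

Put $g_0=1$, $g_l=1/4$ for $l\geq2$, and $g_l=0$ otherwise. Given $V=l$, choose $(Q,Q')=(i,j)$ with probability $2^{-i-j}g_{l-i-j}$. Since $\sum_lg_lv^l=(1-v/2)^2/(1-v)$,
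\[
 \sum_l(1-v)v^l\,2^{-i-j}g_{l-i-j}=(1-v/2)^2(v/2)^{i+j}
 \qquad\text{for all }v\in(0,1).
\]
Summing over $(i,j)$ and comparing coefficients of $v$ shows that the probabilities add to one for each $l$. Taking $v=2v_\theta$ gives the required law.
\end{proof}

The first counter conceals the initial sample. The second is kept in reserve and used whenever the planned route cannot be followed. Because it is independent of everything used before, it still has the right distribution when it is needed.

\section{Interpretation and limits}\label{sec:limits}

In both programmes, coverage is higher when the technology is bad. In the broad programme, almost all rebates support a technology that the administrator privately expects to fail. An evaluation that related spending to eventual success would therefore rate this pilot poorly, although no policy meets the same target at a lower first-order cost. The payments keep other users willing to act on their own information.

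The theorem is a limit for fixed $q$ and $c$, and we give no rate of convergence. Approaching the constant requires a narrow programme with very small coverage, which takes a long time. A government that counted delay, mistakes during the pilot, or external benefits of adoption might choose differently. We also do not claim that Table \ref{tab:routes} is the only design that approaches the bound.

The construction assumes that the administrator sees each decision promptly, delivers every rebate, and can commit to continue a pilot whose outcome it already knows. Users cannot tell one another about their offers. We have not determined the cost with richer signals, with heterogeneous adoption costs, or without public reports.

\section{Conclusion}\label{sec:conclusion}

Hidden eligibility lets an administrator learn from decisions that teach the public almost nothing. With symmetric binary signals, public actions, and commitment, we have found the first-order cost of using this advantage to make a herd reliable. Two rebate amounts suffice, each used at its own public belief, and partial certificates move the pilot from one belief to the other. When offers must be published, a small error cannot be bought at any price.

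\appendix

\section{Proof of the lower bound in Theorem \ref{thm:main}}\label{app:lower}

In this appendix, $C$ denotes constants that depend only on $q$ and $c$.

\subsection{The cost of a single date}

At a public history, put $\Delta=|\alpha_1-\alpha_0|=|\beta_1-\beta_0|$ and $\zeta=\min\{\Lambda,1\}\Delta$. Define
\[
 u^\theta=\min\Big\{\frac{\alpha_\theta}{q_\theta},\frac{\beta_\theta}{1-q_\theta}\Big\},\qquad
 u=\min\Big\{\frac{\alpha_0}{q},\frac{\beta_0}{1-q}\Big\}\ind\{\Lambda\leq1/\delta\},\qquad
 \pi=\min\{1,q/\delta\}.
\]
Then $i_\theta\leq u^\theta$ and $u\leq1$. The sum $U_t=\sum_{j\leq t}u_j$ will serve as a public clock that bounds the evidence collected.

\begin{lemma}\label{lem:date}
There is a constant $C$ such that, with $\bar x=x+C\zeta$, the following hold at every positive-probability public history.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\bar x\geq\max\{qu,\ (1-q)i_0,\ \pi\Lambda u\}$ and $(\Lambda-1)u\leq C\zeta$.
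\item If $\Lambda>\delta$, then $\bar x\geq u$ and $i_0\leq\delta u+C\zeta$.
\item $\delta u^0\leq u+C\zeta$ and $\Lambda u^1\leq\Lambda u+C\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\Lambda>1/\delta$. Then $u=0$, and \eqref{eq:ob3} gives $\zeta=\Delta\geq(1-\delta)\beta_0$. All claims follow from $x\geq0$, $i_0\leq u^0\leq\beta_0/q$, and $\Lambda u^1\leq\Lambda\beta_1/(1-q)\leq\beta_0/(1-q)$.

For $\Lambda\leq1/\delta$ we have $\Lambda\Delta\leq\zeta/\delta$, $\delta u^0\leq u$, and $u^1\leq u+\Delta/(1-q)$. This proves (iii).

If $\Lambda\leq\delta$, then \eqref{eq:ob1} gives $(1-\delta)x\geq(1-\Lambda)\alpha_0-\zeta$, so $x\geq\alpha_0-C\zeta$. Part (i) follows because $\alpha_0\geq qu\geq\pi\Lambda u$ and $\alpha_0\geq(1-q)i_0$.

Finally, let $\delta<\Lambda\leq1/\delta$, so that $\Delta\leq\zeta/\delta$. By \eqref{eq:ob2},
\begin{align*}
 (1-\delta)x&\geq(1-\delta\Lambda)\alpha_0+(\Lambda-\delta)\beta_0-2\Lambda\Delta\\
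 &\geq\{(1-\delta\Lambda)q+(\Lambda-\delta)(1-q)\}u-C\zeta=(1-\delta)u-C\zeta.
\end{align*}
By \eqref{eq:ob3}, $d_1\leq d_0$. Therefore
\[
 qi_0=\beta_0-d_0\leq\beta_1+\Delta-d_1=(1-q)i_1+\Delta\leq(1-q)u+2\Delta,
\]
which completes (ii). If $\Lambda>1$, then \eqref{eq:ob3} also gives $(\Lambda-1)\beta_0\leq\Lambda\Delta$, and hence $(\Lambda-1)u\leq C\zeta$. Together with (ii) and $\pi\leq1$, this yields (i) after enlarging the constant in $\bar x$.
\end{proof}

\subsection{The evidence required}

Take a sequence $\varepsilon\downarrow0$ and policies with error at most $\varepsilon$. We may assume that expenditure is $O(n)$, since only such sequences could violate the lower bound. For each policy choose a date $T$ with $\Prb(a_T\neq\theta)\leq2\varepsilon$. All sums below run over $t\leq T$.

\begin{lemma}\label{lem:evidence}
Along such a sequence, $\E_0\sum\zeta_t=O(\sqrt n)$. For every $\nu\in(0,1)$,
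\[
 \Prb_1\big(U_T>(1-\nu)n\big)\to1,\qquad
 \Prb_0\big(U_T>(1-\nu)\delta n,\ I_T>(1-\nu)n\big)\to1.
\]
\end{lemma}

\begin{proof}
Let $D=(\sqrt{\alpha_1}-\sqrt{\alpha_0})^2+(\sqrt{\beta_1}-\sqrt{\beta_0})^2$. Bayes' rule for the action and Jensen's inequality for the next report give
\[
 \E_0\big[\sqrt{\Lambda_{t+1}}\mid h_t\big]\leq\sqrt{\Lambda_t}\,(1-D_t/2).
\]
Since $\E_0\sqrt{\Lambda_1}\leq\sqrt{\Lambda_0}<1$, we obtain $\E_0\sum\sqrt{\Lambda_t}D_t\leq2$.

Factoring a difference of squares gives $\Delta\leq2\sqrt{\min\{\alpha_0,\beta_0\}D}+D$. If $\Lambda\leq1/\delta$, then $\min\{\alpha_0,\beta_0\}\leq u$. If $\Lambda>1/\delta$, then $\beta_1\leq\delta\beta_0$ and $D\geq(1-\sqrt\delta)^2\beta_0\geq(1-\sqrt\delta)^2\Delta$. In both cases
\[
 \zeta\leq2\big(u\sqrt\Lambda D\big)^{1/2}+C\sqrt\Lambda D.
\]
By the Cauchy--Schwarz inequality, $\E_0\sum\zeta_t\leq C(1+\sqrt{\E_0U_T})$. Lemma \ref{lem:date}(i) then gives $q\E_0U_T\leq O(n)+C\sqrt{\E_0U_T}$. Hence $\E_0U_T=O(n)$ and $\E_0\sum\zeta_t=O(\sqrt n)$. The likelihood ratio of $h_t$ is $\Lambda_t/\Lambda_0$, so Lemma \ref{lem:date}(iii) yields
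\begin{equation}
 \E_1\sum(u^1_t-u_t)_+=O(\sqrt n),\quad
 \E_0\sum(\delta u^0_t-u_t)_+=O(\sqrt n),\quad
 \E_\theta\sum u^\theta_t=O(n).\label{eq:clocks}
\end{equation}
For the last bound in the good state we use $\Lambda u\leq u/\delta$.

Fix the state. At date $t$, select the action that attains the minimum in $u_t^\theta$. Let $Y_t$ be the indicator that this action is taken, divided by the probability that an informative user takes it. Then $0\leq Y_t\leq1/(1-q)$ and $\E_\theta[Y_t\mid h_t]=u^\theta_t$. Let $\iota_t$ indicate that user $t$ is informative. The sum $\sum(Y_t-u_t^\theta)$ is a martingale for the public history, and $\sum\iota_t(Y_t-1)$ is a martingale for the government's record. Each has variance at most $\E_\theta\sum Y_t^2=O(n)$. Because $\iota_tY_t\leq Y_t$,
\begin{equation}
 I_T\leq\sum u_t^\theta+O_P(\sqrt n),\qquad \E_\theta I_T=O(n).\label{eq:capacity}
\end{equation}
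Likewise, $Z_t-(2q_\theta-1)I_t$ is a martingale with variance at most $\E_\theta I_T$. Thus $|Z_T|=(2q-1)I_T+O_P(\sqrt n)$.

For any $\nu'\in(0,1)$, \eqref{eq:record} gives
\[
 \Prb_0\big(a_T=0,\ Z_T>-(1-\nu')z\big)\leq\varepsilon^{-(1-\nu')}\Prb_1(a_T=0)\leq4\varepsilon^{\nu'}.
\]
Since $\Prb_0(a_T=0)\to1$, we have $Z_T\leq-(1-\nu')z$ with probability tending to one in the bad state. The good state is symmetric. Hence $I_T\geq n-o_P(n)$ in both states. The claims follow from \eqref{eq:clocks} and \eqref{eq:capacity}.
\end{proof}

\subsection{Adding the costs}

Fix $\nu\in(0,1/2)$, and put $N=(1-2\nu)n$ and $N'=(1-\nu)n$. For $y\geq0$, let $t(y)$ be the first date $t\leq T$ with $U_t>y$, and let $t(y)=\infty$ if there is none. The levels $y$ with $t(y)=t$ form an interval of length $u_t$. Let $G_y$ be the event that $t(y)$ is finite and $\Lambda_j>\delta$ for all $j\leq t(y)$. Define
\[
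 m(y)=\Prb_0(G_y),\qquad \hat m(y)=\E_0[\Lambda_{t(y)};G_y]=\Lambda_0\Prb_1(G_y).
\]
The function $m$ is nonincreasing. By Lemmas \ref{lem:date}(i) and \ref{lem:evidence},
\begin{equation}
 \int_0^\infty(\hat m-m)_+\,dy\leq\E_0\sum(\Lambda_t-1)_+u_t=O(\sqrt n).\label{eq:mhat}
\end{equation}
Lemma \ref{lem:evidence} also shows that $\Prb_1(t(y)<\infty)\to1$ uniformly for $y\leq N'$, and that $\Prb_0(t(y)<\infty)\to1$ uniformly for $y\leq\delta N$.

\paragraph{The probability of remaining above $\delta$.}
Let $B_y$ be the event that $\Lambda_j\leq\delta$ for some $j\leq\min\{t(y),T\}$. Stopping at the first such date gives $\Lambda_0\Prb_1(B_y)\leq\delta\Prb_0(B_y)\leq\delta\{1-m(y)\}$. Outside $G_y\cup B_y$ we have $t(y)=\infty$. Hence, uniformly for $y\leq N'$,
\[
 \Lambda_0-\hat m(y)\leq\delta\{1-m(y)\}+o(1).
\]
It follows that $(1-\delta)m(y)\geq\Lambda_0-\delta-\{\hat m(y)-m(y)\}_+-o(1)$. Average over $[N,N']$, and use \eqref{eq:mhat} and the monotonicity of $m$, to obtain
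\begin{equation}
 m(N)\geq\omega-o(1).\label{eq:mN}
\end{equation}

\paragraph{Payments up to date $t(N)$.}
At date $t(y)$, Lemma \ref{lem:date} bounds $\bar x/u$ below by one on $G_y$. On the rest of $\{t(y)<\infty\}$ we use the bound $q$ if $y\leq\delta N$, and the bound $\pi\Lambda_{t(y)}$ otherwise. Note that $\E_0[\Lambda_{t(y)};t(y)<\infty]=\Lambda_0\Prb_1(t(y)<\infty)$. With \eqref{eq:mhat}, this gives
\begin{equation}
 \E_0\sum_{t\leq t(N)}\bar x_t\geq\int_0^Nm\,dy+q\int_0^{\delta N}(1-m)\,dy
 +\pi\int_{\delta N}^N(\Lambda_0-m)\,dy-o(n).\label{eq:early}
\end{equation}

\paragraph{Payments after date $t(N)$.}
Lemma \ref{lem:evidence} and \eqref{eq:mN} give $\E_0[I_T;G_N]\geq\omega N-o(n)$. The event that $t\leq t(N)$ and $\Lambda_j>\delta$ for all $j\leq t$ is determined by $h_t$. Lemma \ref{lem:date}(ii) and $u_t\leq1$ therefore imply
\begin{align*}
 \E_0[I_{t(N)};G_N]
 &\leq\E_0\sum i_{0,t}\,\ind\{t\leq t(N),\ \Lambda_j>\delta\text{ for all }j\leq t\}\\
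 &\leq\delta\int_0^Nm\,dy+O(\sqrt n).
\end{align*}
The remaining informative users come after $t(N)$. By Lemma \ref{lem:date}(i),
\begin{equation}
 \E_0\sum_{t>t(N)}\bar x_t\geq(1-q)\Big\{\omega N-\delta\int_0^Nm\,dy\Big\}-o(n).\label{eq:late}
\end{equation}

\paragraph{The total.}
In the sum of \eqref{eq:early} and \eqref{eq:late}, the coefficient of $m(y)$ is
\[
 \phi(y)=\begin{cases}(1-q)(1-\delta),&y\leq\delta N,\\ 1-\pi-\delta(1-q),&\delta N<y\leq N.\end{cases}
\]
The second value may be negative. However, $\Phi(y)=\int_0^y\phi$ is linear on each piece, positive at $\delta N$, and equal to $(1-\delta)(1-\pi)N\geq0$ at $N$. So $\Phi\geq0$ on $[0,N]$. Since $m$ is nonincreasing, integration by parts gives $\int_0^N\phi m\,dy\geq m(N)\Phi(N)$. Using \eqref{eq:mN} and $q\delta=1-q$, we conclude that
\[
 \E_0\sum\bar x_t\geq N\big\{\omega(1-\delta)(1-\pi)+(1-q)(1+\omega)+\pi(1-\delta)\Lambda_0\big\}-o(n).
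\]
Substitute $\Lambda_0=\delta+(1-\delta)\omega$. The expression in braces is then affine in $\omega$. It equals $K_N$ at $\omega=0$, and $1-\delta+2(1-q)=K_B$ at $\omega=1$. Replacing $\bar x$ by $x$ changes the expectation by $O(\sqrt n)$. Finally, apply \eqref{eq:x}, note that $(1-\delta)n=L/\{q\log(1/\delta)\}$, and let $\nu\downarrow0$. This proves the lower bound.\qed

\section{Proof of the upper bound in Theorem \ref{thm:main}}\label{app:upper}

Fix a small $\nu>0$ and put $\kappa=1-\nu$. We treat $L$ as a large parameter, with $z$ and $n$ as in \eqref{eq:n}. Terms $O(\nu)$ have constants that depend only on $q$ and $c$. Other constants may also depend on $\nu$, but not on $L$. We construct a pilot with error $O(e^{-L})$ and expenditure at most $\{\mathcal C+O(\nu)+o(1)\}L$, where $\mathcal C$ is the right side of \eqref{eq:main}. Taking $L=\log(1/\varepsilon)$ plus a constant, and then letting $\nu\downarrow0$, proves the theorem.

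\subsection{The pilot}

Each offer has a prescribed response, which users are assumed to follow until Appendix \ref{app:incentives}.

\paragraph{Opening.}
Use Lemma \ref{lem:opening} with $\xi=e^{-1/\nu}$, $k=\lceil\nu L\rceil$, and $\gamma=1-L^{-1/2}$. The upper bound in \eqref{eq:opening} tends to one. Since $\delta<\Lambda_0<1$, public odds after the opening lie in a fixed compact subset of $(\delta^2,1)$ for large $L$. The likelihood ratio of $\tau$ has mean one in the bad state, so these odds also converge in probability to $\Lambda_0$.

The later rules use the opening only through $(\tau,Q,Q')$. Let $\Pid_\theta$ be the \emph{auxiliary law} obtained by giving this triple the product distribution in Lemma \ref{lem:opening}. That distribution has full support. The laws of the public history and the subsequent offers under $\Prb_\theta$ and $\Pid_\theta$ differ by at most $2e^{-L}$ in total variation. The government computes all odds and conditional probabilities below under $\Pid$. They depend only on rules for earlier dates, so the definition is recursive.

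\paragraph{Initial sample.}
Apply the counter rule with $Q$ for $\lceil\sqrt L\rceil$ dates. From now on, $Z$ counts only informative users after $\tau$. The government's current estimate is $\hat\theta=\ind\{Z>0\}$, and we write $e_\theta=\Pid_\theta(\hat\theta\neq\theta\mid h)$.

\paragraph{Runs.}
Responses are prescribed as in Table \ref{tab:programmes}. The two programmes have the following rebates, target probabilities of an informative user, and windows for public odds.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Programme & Rebate & $(i_0,i_1)$ & Window\\
\midrule
Broad & $c$ & $(\kappa\delta,\ \kappa)$ & $[1-2\nu,\ 1-\nu/2]$\\
Narrow & $c-p(\delta(1-3\nu))$ & $(\nu^2,\ \delta\nu^2)$ & $[\delta(1-2\nu),\ \delta(1-\nu/2)]$\\
\bottomrule
\end{tabular}
\end{center}
A run of size $b$ lasts $\lceil(1+\nu)bn/i_1\rceil$ dates. At each date the government makes the offer that prescribes following the signal with probability $\chi_{\hat\theta}$, where
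\begin{equation}
 (1-e_0)\chi_0+e_0\chi_1=i_0,\qquad e_1\chi_0+(1-e_1)\chi_1=i_1.\label{eq:chi}
\end{equation}
The targets lie in $(0,1)^2$. Hence there is $e^*>0$ such that \eqref{eq:chi} has a solution in $[0,1]^2$ whenever $e_0,e_1\leq e^*$. Adoption probabilities are then exactly equal across states, so public odds do not move during a run.

\paragraph{Reports.}
The pilot follows Table \ref{tab:routes}, using three kinds of report.
\begin{itemize}
\item \emph{Initial report.} Let $\omega_\nu=(\Lambda_0/\kappa-\delta)/(1-\delta)$. After the initial sample, announce a broad start with probability $\omega_\nu$ if $\hat\theta=0$ and $\kappa\omega_\nu/\Lambda_0$ if $\hat\theta=1$. Otherwise announce a narrow start. Both probabilities lie in $(0,1)$ for small $\nu$.
\item \emph{Certificate.} Where the table closes good pilots, close with probability $1-\delta$ if $Z\geq z$. Where it closes bad pilots, close with that probability if $Z\leq-z$.
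\item \emph{Final report.} After the second run, close with probability $1-\nu\rho$ if $|Z|\geq z$. A pilot that is not closed enters the reserve phase.
\end{itemize}
To close is to announce the verdict $\hat\theta$ and stop all offers and reports.

\paragraph{Reserve phase.}
Two checks depend only on the public history. A date in a run goes ahead only if $e_0,e_1\leq e^*$. A report goes ahead only if every announcement that continues the pilot would leave public odds in the window of the next run. For the final report we use the window of the last run. If a check fails, the step is omitted and the pilot enters the reserve phase.

In that phase the government applies the counter rule with $Q'$ until $k'=\lceil2L/(2q-1)^2\rceil$ refusals have occurred. It then closes, announcing the state favoured by the majority of the first $k'$ informative signals of the phase. Under $\Pid_\theta$, the counter $Q'$ is independent of everything used earlier, so Lemma \ref{lem:queue} applies.

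By construction, auxiliary public odds stay in a fixed compact subset of $(\delta^2,1)$ from date $\tau$ until closure.

\subsection{Expenditure}

We first work under $\Pid$ and show that all checks pass with probability tending to one. Public odds are bounded above and away from zero before closure. The probability of reaching a given set of such histories therefore vanishes in one state if and only if it vanishes in the other.

Whether a user is informative is decided independently of her signal. Given the state, the informative signals thus form an initial segment of an i.i.d.\ sequence. By Lemma \ref{lem:queue}, their number in the initial sample tends to infinity in probability. Let $B$ be the event that $\hat\theta\neq\theta$ at the end of that sample or at some later date. The strong law of large numbers gives $\Pid_\theta(B)\to0$. Since $e_\theta\leq\Pid_\theta(B\mid h)$, Doob's maximal inequality shows that the largest value of $e_\theta$ after the initial sample and before closure tends to zero in probability. This deals with the first check. It also shows that the odds after the two initial announcements converge in probability to
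\[
 \kappa\qquad\text{and}\qquad\frac{\Lambda_0-\kappa\omega_\nu}{1-\omega_\nu}=\kappa\delta,
\]
which are interior to their windows.

In a broad run, all refusals are informative, and each date produces one with probability $\kappa(1-q)$ given the state and the public history. In a narrow run, the same holds for adoptions, with probability $\nu^2(1-q)$. Apply the law of large numbers to these counts and to the informative signals. A completed run of size $b$ has $(1+\nu)bn\,i_\theta/i_1+o_P(n)$ informative users, and it changes $Z$ by $2q_\theta-1$ times this number, up to $o_P(n)$.

Consequently, in the state being certified, the probability of reaching a certificate with $Z$ short of its threshold tends to zero. The same holds in both states at the final report. The probability that $Z$ ever reaches the wrong threshold is at most $\delta^z=e^{-L}$, by the gambler's ruin bound. Markov's inequality shows that the corresponding probabilities conditional on the public history tend to zero in probability. Continuation therefore multiplies public odds by a factor converging to $\delta$ at a certificate of good pilots, to $1/\delta$ at a certificate of bad pilots, and to one at the final report. The second check also passes with probability tending to one.

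The reserve phase is thus entered with probability at most $\nu\rho+o(1)$. Its expected length is $k'/\rho$, so it costs $\{O(\nu)+o(1)\}L$. The opening and initial sample cost at most $c(k+\E M+\lceil\sqrt L\rceil)=\{c\nu+o(1)\}L$.

At a broad date, expected payments are $c(1-\kappa\delta)$ in the bad state and $c\nu$ in the good state, so $x/i_1=1+O(\nu)$. At a narrow date, adoption has probability $qi_1$ in both states, and \eqref{eq:narrowcost} gives $x/i_1=q+O(\nu)$. In the bad state, a broad start has probability $\omega+O(\nu)+o(1)$, and a certificate of bad pilots retains a share $\delta+o(1)$. The expected sum of $x_t$ over the runs is therefore at most
\[
 n\Big[\omega\{1+q\delta(1-\delta)\}+(1-\omega)\big\{q\delta+(1-\delta)\min\{q,\delta\}\big\}+O(\nu)+o(1)\Big].
\]
The two expressions in braces are $K_B$ and $K_N$. By \eqref{eq:x}, expenditure under $\Pid$ is at most $\{\mathcal C+O(\nu)+o(1)\}L$.

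From any value of the counter, the expected wait for a refusal is at most $1/\rho+1/(1-q)$. Conditional on any $(\tau,Q,Q')$, the pilot therefore ends almost surely and its remaining expected cost is $O(L)$. Passing from $\Pid$ to $\Prb$ changes expenditure by $O(Le^{-L})$.

\subsection{Incentives and the error}\label{app:incentives}

A user with the full rebate always adopts. During the opening, an ineligible user at date $t$ has odds $\Lambda_0\Prb_1(\tau=t)/\Prb_0(\tau=t)$ after a low signal. These lie in $(\delta^2,1)$, so she follows her signal.

Three other kinds of offer are made after the opening. The table gives the user's odds under $\Pid$ before she sees her signal, and the range in which the prescribed response is her equilibrium response.
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Offer & Auxiliary odds & Required range\\
\midrule
Ineligible, counter rule or broad run & $\Lambda/\delta$ & $[\delta,\ 1/\delta)$\\
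Eligible, narrow run & $\delta\Lambda$ & $[\delta^2(1-3\nu),\ 1-3\nu)$\\
Ineligible, narrow run & $\Lambda(1-\delta\nu^2)/(1-\nu^2)$ & $(0,\ \delta)$\\
\bottomrule
\end{tabular}
\end{center}
Under the counter rule, the first entry follows because ineligibility has probability $\rho/(1-q_\theta)$. For small $\nu$, each entry lies inside its range by a margin that is independent of $L$ and of the history. Each of these offers also has conditional probability bounded away from zero under $\Pid_0$.

Now modify the policy. At the first public history where some possible offer has true odds outside its range, the government abandons the pilot and makes no further offers or reports. Here true odds are computed under $\Prb$ with the prescribed responses. Abandonment depends only on the public history, so it does not change the probabilities of continuing histories. By induction on dates, equilibrium behaviour coincides with the prescription until abandonment. Expenditure can only fall.

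To bound the probability of abandonment, group the histories at which it occurs by the offending offer and the endpoint violated. There are at most six groups. For one group, let $F$ be the event that, in the unmodified process, such a history is reached and the offending offer is made. Suppose that a lower endpoint is violated. Summing over the group, there are constants $b_1<b_2$ with
\[
 \Prb_1(F)\leq b_1\Prb_0(F),\qquad \Pid_1(F)\geq b_2\Pid_0(F).
\]
The total variation bound gives $(b_2-b_1)\Pid_0(F)\leq2(1+b_1)e^{-L}$. An upper endpoint is treated in the same way, with the inequalities between the states reversed. The offer has conditional probability bounded away from zero, so the group is reached with probability $O(e^{-L})$ under $\Pid_0$. The same holds under $\Pid_1$ because public odds are bounded, and under $\Prb_\theta$ by the total variation bound.

A verdict issued at a certificate or final report is wrong with probability at most $e^{-L}$, by the ruin bound. A verdict in the reserve phase is wrong with probability at most $\exp\{-k'(2q-1)^2/2\}\leq e^{-L}$, by Hoeffding's inequality. A user who moves after closure could simply follow the verdict. Her two mistakes cost her $c$ and $1-c$, so optimality implies
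\[
 \Prb(a_t\neq\theta,\ \text{closure before user }t\text{ moves})\leq\frac{c}{1-c}\,\Prb(\text{wrong verdict}).
\]
The pilot is almost surely closed or abandoned. Its error is therefore $O(e^{-L})$. It uses two positive rebate amounts and no private messages, which completes the proof.\qed

\section{Proof of Proposition \ref{prop:full}}\label{app:full}

We first show that $x\geq i_0/\delta-C\zeta$ at every history. This is clear if $i_0=0$. Otherwise the ineligible user is informative, so $\beta_0=qi_0$ and $\beta_1=(1-q)i_1$. Counting only payments in the bad state gives
\[
 (1-\delta)x\geq1-i_0\geq i_1-i_0\geq\Big(\frac1\delta-1\Big)i_0-\frac{\Delta}{1-q}.
\]
This proves the claim if $\Lambda\geq\delta^3$, since then $\Delta\leq C\zeta$. Suppose that $\Lambda<\delta^3$. Adoption after a high signal requires $\Lambda i_1\geq\delta i_0$, so $\beta_0\leq\Lambda\beta_1/\delta^2\leq\delta\beta_1$. Hence $\Delta\geq(1-\delta)\beta_1$ and $i_0\leq C\Lambda\beta_1\leq C\zeta$. The claim again holds, because $x\geq0$.

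Lemma \ref{lem:evidence} now gives $\E_0\sum x_t\geq n/\delta-o(n)$. By \eqref{eq:x}, this is the stated lower bound.

For the upper bound, use the pilot of Appendix \ref{app:upper} without the initial report or a certificate. After the initial sample, conduct one broad run of size $1/\delta$ and issue the final report. As its window, take a fixed compact neighbourhood of $\Lambda_0$ in $(\delta^2,1)$. The analysis of a broad run requires only that public odds lie in a compact subset of $(\delta^2,1)$, so the same proof applies. The run yields at least $(1+\nu)n-o_P(n)$ informative users in each state, and its normalised cost is $\{1+O(\nu)+o(1)\}n/\delta$.

Finally, $K_N\leq q<K_B<1+(1-\delta)/\delta=1/\delta$. The restricted coefficient is therefore strictly larger.\qed

\end{document}
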